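# A Short Proof of the Error Bound for Sparse Linear Programs in Large MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the linear program of Neu and Okolo (2022) for planning in discounted Markov Decision Processes (MDPs), which keeps Bellman constraints only at a set of core state-action pairs. Their main result states that if the features approximate the optimal Q-function uniformly to accuracy $\varepsilon$, then the solution of the program has weighted $L_1$ error at most $4\varepsilon/(1-\gamma)^2$. We give a self-contained proof made of three one-line estimates. Where earlier analyses construct an auxiliary contraction and study its fixed point, ours evaluates one constraint at one core pair. Under the same assumptions, it gives the smaller bound $(4+2\gamma)\varepsilon/(1-\gamma)$. A five-state example shows that this constant is optimal for every discount factor $\gamma$.

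**Keywords:** Markov decision processes, approximate linear programming, core state-action pairs, maximum principle

## 1. Introduction

Approximate linear programming looks for a value function in the span of a few features, subject to the Bellman inequalities (Schweitzer and Seidmann, 1985). The classical error bound of De Farias and Van Roy (2003) has a short proof because every feasible point lies above the optimal value function. This property is lost when constraints are dropped to make the program smaller.

Neu and Okolo (2022) study such a reduced program for action-value functions, derived from the formulation of Mehta and Meyn (2009). They keep the constraints at a core set of state-action pairs whose feature vectors contain all the others in their convex hull. Their main result (Proposition 5 of their paper) bounds the error of the solution by $4\varepsilon/(1-\gamma)^2$. To bound the feasible points from below, they define an interpolated Bellman operator and show that it is a monotone contraction. They then iterate it to a fixed point, which they locate through a Bellman residual estimate. Analyses of the related programs for state-value functions also rest on auxiliary fixed points (Lakshminarayanan and Bhatnagar, 2015; Lakshminarayanan et al., 2018).

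In this paper, we show that this construction can be omitted. We compare a feasible point with the *best linear approximation* of $Q^*$. Their difference is linear in the features, so it is largest at a core pair, where a Bellman constraint is available. That constraint alone bounds the feasible point from below everywhere. The resulting proof also saves a factor of order $1/(1-\gamma)$, reaches the optimal constant, and avoids a step of the original argument that does not hold in general (Appendix A).

## 2. Preliminaries

Consider an MDP $(\mathcal X,\mathcal A,r,P,\gamma)$ with finite state and action spaces, rewards $r(x,a)\in[0,1]$, transition probabilities $P(x'|x,a)$ and discount factor $\gamma\in(0,1)$. Write $\mathcal Z=\mathcal X\times\mathcal A$. Inequalities between functions on $\mathcal Z$ are pointwise, and real numbers are identified with constant functions. For a probability distribution $\xi_0$ on $\mathcal Z$, we put $\|g\|_{1,\xi_0}=\langle\xi_0,|g|\rangle$, which is at most $\|g\|_\infty$.

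The Bellman optimality operator is

$$(TQ)(x,a)=r(x,a)+\gamma\sum_{x'}P(x'|x,a)\max_{a'}Q(x',a'),$$

and the optimal action-value function satisfies $TQ^*=Q^*$ (Puterman, 2014). We need one other property of $T$: for all functions $Q_1,Q_2$ and every $c\in\mathbb R$,

$$Q_1\le Q_2+c\quad\Longrightarrow\quad TQ_1\le TQ_2+\gamma c. \tag{1}$$

It holds because maxima and averages preserve order and commute with adding a constant.

## 3. The Reduced Approximate Linear Program

Given a feature map $\varphi:\mathcal Z\to\mathbb R^d$, let $\mathcal F$ be the linear space of functions $Q_\theta(z)=\langle\varphi(z),\theta\rangle$ with $\theta\in\mathbb R^d$. We work under exactly the assumptions of Neu and Okolo (2022).

**Assumption 1** *The space $\mathcal F$ contains the constant functions.*

**Assumption 2** *(Realizability) The features represent $Q^*$ with error $\varepsilon=\inf_{f\in\mathcal F}\|Q^*-f\|_\infty$.*

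**Assumption 3** *(Core state-action pairs) There is a core set $\widetilde{\mathcal Z}\subseteq\mathcal Z$ such that every $\varphi(z)$ is a convex combination of the vectors $\varphi(z')$ with $z'\in\widetilde{\mathcal Z}$.*

Assumption 2 only fixes notation, as our results hold for any value of $\varepsilon$. The infimum is attained because $\mathcal F$ is a finite-dimensional subspace. By Assumption 3, every value of a function in $\mathcal F$ is a weighted average of its values on the core set. Hence

$$\text{every function in }\mathcal F\text{ attains its maximum at a core pair.} \tag{2}$$

The Reduced Approximate Linear Program (RALP) from Section 4.2 of Neu and Okolo (2022) is

$$
\begin{aligned}
&\text{minimize}_{Q\in\mathcal F}\quad (1-\gamma)\langle\xi_0,Q\rangle\\
&\text{subject to}\quad Q(z)\ge (TQ)(z)\qquad(z\in\widetilde{\mathcal Z}).
\end{aligned}
$$

Each constraint is equivalent to finitely many linear inequalities, one for each choice of actions at the next states, so this is a linear program.

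## 4. Approximation Error Bounds

Section 4.1 contains the entire proof of the error bound. Section 4.2 shows that the bound cannot be improved.

### 4.1 The upper bound

**Proposition 1** *Suppose that Assumptions 1–3 hold, and let $\xi_0$ be any distribution on $\mathcal Z$. Then the RALP has an optimal solution, and every optimal solution $Q_{\mathrm{RALP}}$ satisfies*

$$\|Q^*-Q_{\mathrm{RALP}}\|_{1,\xi_0}\le\frac{(4+2\gamma)\,\varepsilon}{1-\gamma}\le\frac{4\varepsilon}{(1-\gamma)^2}.$$

**Proof of Proposition 1** Choose $f\in\mathcal F$ with $\|f-Q^*\|_\infty=\varepsilon$. Let $k=(1+\gamma)\varepsilon/(1-\gamma)$, the solution of $k=\varepsilon+\gamma(k+\varepsilon)$.

*The function $f+k$ is feasible.* It lies in $\mathcal F$ by Assumption 1. Applying (1) to $f+k\le Q^*+(k+\varepsilon)$ gives

$$T(f+k)\le Q^*+\gamma(k+\varepsilon)\le f+\varepsilon+\gamma(k+\varepsilon)=f+k.$$

*Every feasible $Q$ satisfies $Q\ge f-k$.* By (2), the function $f-Q$ attains its maximum $c$ at a core pair $z$. The constraint at $z$, followed by (1) applied to $Q^*\le Q+(c+\varepsilon)$, gives

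$$c=f(z)-Q(z)\le\varepsilon+Q^*(z)-(TQ)(z)\le\varepsilon+\gamma(c+\varepsilon).$$

Therefore $c\le k$.

*The error bound.* The program is feasible and bounded below, so it has an optimal solution. For any such solution, $Q_{\mathrm{RALP}}-(f-k)$ is nonnegative, and $\langle\xi_0,Q_{\mathrm{RALP}}\rangle\le\langle\xi_0,f+k\rangle$ by optimality. The triangle inequality now gives

$$\|Q_{\mathrm{RALP}}-Q^*\|_{1,\xi_0}\le\langle\xi_0,Q_{\mathrm{RALP}}-(f-k)\rangle+\|(f-k)-Q^*\|_\infty\le 2k+(k+\varepsilon).$$

Finally, $3k+\varepsilon=(4+2\gamma)\varepsilon/(1-\gamma)$, and $(4+2\gamma)(1-\gamma)=4-2\gamma-2\gamma^2\le4$. ∎

### 4.2 Optimality of the constant

The quantity $3k+\varepsilon$ is approached when the solution sits at its lower bound $f-k$ on most of the mass of $\xi_0$ and is very large on the rest. The following example has this behavior.

**Proposition 2** *Fix $\gamma\in(0,1)$ and $\varepsilon\in(0,1/4]$. There is a sequence of instances with five states, one action and two features, each satisfying Assumptions 1–3 with error exactly $\varepsilon$, whose unique RALP solutions satisfy*

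$$\|Q^*-Q_{\mathrm{RALP}}\|_{1,\xi_0}\longrightarrow\frac{(4+2\gamma)\,\varepsilon}{1-\gamma}.$$

**Proof of Proposition 2** Since there is one action, we identify state-action pairs with states. For an integer $n\ge2$, the table specifies a deterministic successor $x^+$, features $\varphi(x)=(1,t(x))$, an auxiliary function $\rho$, and the distribution $\xi_0$.

| $x$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $x^+$ | 2 | 2 | 4 | 4 | 5 |
| $t(x)$ | $0$ | $0$ | $1$ | $1$ | $n$ |
| $\rho(x)$ | $-\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $-\varepsilon$ | $0$ |
| $\xi_0(x)$ | $0$ | $\frac n{n+1}$ | $0$ | $0$ | $\frac1{n+1}$ |

Assumption 1 holds because the first feature is constant. Assumption 3, which does not require a minimal core set, holds with $\widetilde{\mathcal Z}=\{1,3,5\}$.

Set $r(x)=\frac12+\rho(x)-\gamma\rho(x^+)\in[0,1]$ and $L=\frac1{2(1-\gamma)}$. The function $L+\rho$ solves the Bellman equation, whose solution is unique, so $Q^*=L+\rho$. The constant $L$ approximates $Q^*$ with error $\varepsilon$. No member of $\mathcal F$ does better, because states 1 and 2 have the same features and their values differ by $2\varepsilon$.

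Write a member of $\mathcal F$ as $Q(x)=L+h(t(x))$ with $h$ affine, and let $k$ be as above. The constraints at states 1, 3 and 5 become

$$h(0)\ge-k,\qquad h(1)\ge k,\qquad h(n)\ge0.$$

Since $h$ is affine,

$$\langle\xi_0,Q\rangle-L=\frac{n\,h(0)+h(n)}{n+1}=\frac{h(0)+n\,h(1)}{n+1}.$$

Under the first two constraints, the unique minimizer is $h(t)=(2t-1)k$. It also satisfies the third, so it gives the unique RALP solution. Its error is

$$\|Q^*-Q_{\mathrm{RALP}}\|_{1,\xi_0}=\frac{n(k+\varepsilon)+(2n-1)k}{n+1},$$

which tends to $3k+\varepsilon$ as $n\to\infty$. ∎

## 5. Related work

The first step of our proof, shifting a best approximation by $k$ to make it feasible, is due to De Farias and Van Roy (2003). Neu and Okolo (2022) use the same shift. When all constraints are kept, it leads to the bound $2\varepsilon/(1-\gamma)$. Propositions 1 and 2 show that keeping only the core constraints multiplies this guarantee by exactly $2+\gamma$.

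For state-value programs with fewer constraints, Lakshminarayanan and Bhatnagar (2015) introduced contraction operators defined through families of auxiliary linear programs. The fixed point of one of them bounds the solution from below, and the objective is then read as an $L_1$ distance to that fixed point. Our last step uses the same device with the explicit function $f-k$. Lakshminarayanan et al. (2018, Theorems IV.1 and IV.2) developed this approach and obtained errors of order $\varepsilon/(1-\gamma)$ under a covering condition on the features. Shariff and Szepesvári (2020) refined their bound under the core state assumption and applied it to local planning.

Linear dependence on $1/(1-\gamma)$ was thus already known for state-value functions. The analysis of Lakshminarayanan et al. also covers weighted maximum norms and arbitrary nonnegative combinations of constraints, which we do not treat. For core states and the ordinary maximum norm, our proof applies unchanged with $\mathcal X$ in place of $\mathcal Z$, because the state-value Bellman operator also satisfies (1).

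Interpolation from representative states has a long history in approximate value iteration (Gordon, 1995; Tsitsiklis and Van Roy, 1996; Zanette et al., 2019). The auxiliary operator of Neu and Okolo (2022) is of this type, and the inequality $Q\ge f-k$ can also be recovered by estimating its fixed point. We obtain it from the standard maximum principle argument of evaluating an inequality where a difference is largest. Our contribution is to apply that argument to $f-Q$, whose maximum falls on the core set, which makes the operator and its fixed point unnecessary.

In later work, Neu and Okolo (2023) give an efficient primal-dual planner based on core pairs, with guarantees that involve an additional Bellman-closedness condition. We are not aware of another proof of their 2022 bound, or of an earlier determination of the optimal constant.

## 6. Conclusion

We have derived the error bound for the RALP from two facts: the Bellman operator satisfies (1), and linear functions of the features are maximized on the core set. The argument gives the exact worst-case constant $(4+2\gamma)/(1-\gamma)$. Like the original result, it controls the error on average under $\xi_0$. In the example of Section 4.2, the error at state 5 grows without bound as $n$ increases. A uniform error bound depending only on $\varepsilon$ and $\gamma$ would therefore require further assumptions or a different program.

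## Appendix A. A Step in the Original Proof

In our notation, the proof of Proposition 5 in Neu and Okolo (2022) infers from optimality that

$$\|f+k-Q_{\mathrm{RALP}}\|_{1,\xi_0}=\langle\xi_0,f+k-Q_{\mathrm{RALP}}\rangle.$$

This identity requires $Q_{\mathrm{RALP}}\le f+k$ throughout the support of $\xi_0$, whereas optimality gives that inequality only on average. In the example of Section 4.2, the best approximation is $f=L$ and $f+k-Q_{\mathrm{RALP}}=2k(1-t)$. The left-hand side is then $(4n-2)k/(n+1)$ and the right-hand side is $2k/(n+1)$, so the identity fails for every $n\ge2$.

The statement of their proposition is nevertheless correct. It follows from Proposition 1, whose proof compares $Q_{\mathrm{RALP}}$ with $f+k$ only on average.
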